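# On the extinction of agents that under-react to information

Claude

*Autonomous unpublished manuscript*

**Abstract**

With finitely many models, an agent who under-reacts to information is never driven out of the market by a Bayesian with the same information, and she often drives him out (Massari, 2020). I show that this dominance fails for every non-atomic prior. In a well-specified problem, parametric or not, she survives if and only if the true model is an atom of the prior. Under boundedness and growth conditions, her log-likelihood falls behind his in proportion to the information learned. For misspecified smooth parametric problems I compute the exact exponent of the likelihood ratio. The Bayesian wins almost surely on a whole neighbourhood of the model, under-reaction wins beyond an explicit threshold, and the outcome is not monotone in the degree of under-reaction.

Keywords: under-reaction, market selection, diffuse priors, misspecified learning.

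JEL Classification: C11, D53, D83, G4

## 1 Introduction

Markets are traditionally thought to select for Bayes' rule, because they select for accurate beliefs (Sandroni, 2000; Blume and Easley, 2006). Massari (2020, 2026) gives a strong argument to the contrary. He compares a Bayesian with an agent who has the same prior and the same data, but who follows a rule axiomatized by Epstein (2006) and Epstein et al. (2008).

**Definition 1.** *An agent **under-reacts** with weight $\alpha\in(0,1)$ if her beliefs over models satisfy*
$$\mu_{t}=(1-\alpha)\mu_{t-1}+\alpha\, BU(\mu_{t-1};\sigma_{t}),$$
*where $BU(\mu;s)$ is the Bayesian update of $\mu$ after state $s$.*

When the set of models is finite, this agent vanishes on no path, and the Bayesian vanishes in many misspecified problems. Under-reaction then looks like insurance that carries no risk of extinction. The guarantee, however, is a power of the smallest prior weight. It says nothing about an investor who estimates a mean return, a volatility or an unknown density.

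This paper studies survival under such priors. There are three results.

First, take any prior on any identified family of positive densities, and let the problem be well specified. Almost surely, the under-reacting agent survives if and only if the true model has positive prior mass (Theorem 1). With a non-atomic prior, any amount of under-reaction leads to extinction.

Second, I find the order of her loss when the densities are bounded (Theorem 2). Under a growth condition, she loses to the Bayesian at the same order as he loses to an agent who knows the truth. The likelihood ratio decays polynomially for finite-dimensional priors, and as a stretched exponential for typical nonparametric ones.

Third, I allow for misspecification in smooth parametric problems (Theorem 3). Outside borderline cases, I give a necessary and sufficient condition for the Bayesian to vanish almost surely. It involves the two matrices that White's (1982) information matrix test compares. Small misspecification does not save the under-reacting agent, even when the truth is a mixture of her models.

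The mechanism is simplest in a well-specified smooth problem. Because she updates slowly, her posterior variance is eventually $1/\alpha^2$ times the Bayesian's. She takes a fraction $\alpha$ of the Bayesian step from this diffuse posterior, so her estimate moves $1/\alpha$ times as much as his. Under-reaction in beliefs ends as over-reaction in forecasts. General priors admit no such local description, and Theorems 1 and 2 rest on different arguments.

The closest results concern finite or countable sets of models. Epstein et al. (2010) show that under-reacting forecasts approach the truth. Orseau et al. (2017), who call the rule Soft-Bayes, prove a pathwise bound of the same kind as Massari's. Bottazzi et al. (2023) and Bervoets et al. (2025) develop the advantages of the rule under misspecification, and Easley et al. (2025) relate survival to regret. For continuous parameters, Blume and Easley (2006) rank Bayesians by dimension, using Clarke and Barron (1990). Grünwald and de Rooij (2005) find that a variance ratio governs the regret of misspecified plug-in forecasts.

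The same recursion appears in other fields. It describes markets of fractional Kelly bettors, where Beygelzimer et al. (2012) observe that prices discount old data. With vanishing weights it is Newton's algorithm for mixtures, whose martingale structure is studied by Fortini and Petrone (2020). It is also the lottery model of Chesson and Warner (1981), from which I take the idea of an invasion rate.

## 2 The model

The economy is that of Massari (2020), except that the sets of states and models may be infinite. At each date $t\ge1$ a state $\sigma_t$ is drawn from a standard Borel space $S$, and $\sigma^t=(\sigma_1,\dots,\sigma_t)$. Densities are relative to a probability $\nu$ on $S$. The norm and inner product of $L^2(\nu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Two expected utility maximizers, B and NB, share a discount factor and trade in complete markets. They have a common prior $\mu_0$ on a standard Borel space $\Theta$. Under model $\theta$, states are i.i.d. with density $\pi_\theta$.

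**A1** Each utility $u^i$ is $C^1$, increasing and strictly concave, with infinite marginal utility at zero.

**A2** The aggregate endowment stays between two positive constants.

**A3** The function $\pi_\theta(s)$ is jointly measurable and strictly positive. Distinct parameters give distinct distributions.

Rates require the following assumption.

**A4** There is $M>1$ such that $1/M\le\pi_\theta(s)\le M$ for all $\theta$ and $s$.

For misspecified problems I also assume smoothness.

**A5** The set $\Theta\subset\mathbb R^d$ is compact and convex, with non-empty interior. The map $\theta\mapsto\pi_\theta(s)$ is $C^3$, with derivatives bounded uniformly in $s$. The Fisher information is non-singular, and $\mu_0$ has a positive $C^1$ density.

### 2.1 Beliefs

Throughout, $\beta:=1-\alpha$ and $\pi_\theta(\sigma^t):=\prod_{\tau\le t}\pi_\theta(\sigma_\tau)$. I use the same symbol for a law on paths and for its densities.

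**Definition 2.** *Agent B has beliefs $p^B(\sigma^t)=\int\pi_\theta(\sigma^t)\,\mu_0(d\theta)$. Agent NB has beliefs $p^{NB}(\sigma^t)=\prod_{\tau\le t}p_\tau(\sigma_\tau)$, where*
$$p_t=\int\pi_\theta\,\mu_{t-1}(d\theta),\qquad r_t(\theta)=\frac{\pi_\theta(\sigma_t)}{p_t(\sigma_t)},\qquad \mu_t(d\theta)=(\beta+\alpha r_t(\theta))\,\mu_{t-1}(d\theta).$$

For well-specified problems, $\mathbb P$ denotes the law under which $\theta$ is drawn from $\mu_0$ and states are then i.i.d. with density $\pi_\theta$. Thus "$\mathbb P$-a.s." means "$\pi_\theta$-a.s., for $\mu_0$-almost every $\theta$".

### 2.2 Accuracy and survival

An agent *vanishes* if his or her consumption tends to zero, and *survives* otherwise. Let
$$L_t:=p^{NB}(\sigma^t)/p^B(\sigma^t).$$
In any equilibrium, the first-order conditions make $u^B{}'(c^B_t)/u^{NB}{}'(c_t^{NB})$ a constant multiple of $L_t$ (Massari, 2020, equation 5). Under **A1–A2** it follows that
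$$\text{NB vanishes}\iff L_t\to0,\qquad \text{B vanishes}\iff L_t\to\infty. \tag{1}$$
With log utility, $c_t^{NB}/c_t^B$ is itself proportional to $L_t$. Under $\mathbb P$, the process $L_t$ is a positive martingale for the filtration of states, so it has a finite limit $L_\infty$.

## 3 Relative accuracy of $p^{NB}$ and $p^B$

The starting point is Massari's representation of NB as a Bayesian with modified models. Define
$$p_\theta(\sigma^t):=\prod_{\tau\le t}(\beta p_\tau+\alpha\pi_\theta)(\sigma_\tau),\qquad \ell_t(\theta):=\sum_{\tau\le t}\ln(\beta+\alpha r_\tau(\theta)),\qquad G_t(\theta):=\ln\frac{p^{NB}(\sigma^t)}{\pi_\theta(\sigma^t)}.$$
Let $\psi(r):=\ln(\beta+\alpha r)-\alpha\ln r$, which is non-negative by concavity.

**Lemma 1.** *On every path, $p^{NB}(\sigma^t)=\int p_\theta(\sigma^t)\,d\mu_0$ and*
$$\alpha G_t(\theta)=\sum_{\tau\le t}\psi(r_\tau(\theta))-\ell_t(\theta), \tag{2}$$
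$$p^{NB}(\sigma^t)^\alpha\ge\int\pi_\theta(\sigma^t)^\alpha\,d\mu_0. \tag{3}$$

*Proof.* We have $p_\theta(\sigma^t)=p^{NB}(\sigma^t)e^{\ell_t(\theta)}$, and $e^{\ell_t}=d\mu_t/d\mu_0$ integrates to one. Identity (2) follows from the definitions. It gives $e^{\ell_t}\ge e^{-\alpha G_t}$, and integration gives (3). □

**Theorem 1.** *Under **A3**, for every prior and every $\alpha\in(0,1)$, $\mathbb P$-a.s.,*
$$L_\infty\ge\mu_0(\{\theta\})^{\beta/\alpha},\qquad\text{and}\qquad L_\infty=0\ \text{ if }\ \mu_0(\{\theta\})=0.$$

No smoothness or boundedness is needed, so the theorem covers Gaussian returns and nonparametric priors on densities.

To state the rate, measure what there is to learn by date $t$ with
$$R_t=R_t(\theta):=-\ln\int e^{-t\|\pi_{\theta'}-\pi_\theta\|^2}\,\mu_0(d\theta').$$
Under **A4**, this is the order of the Bayesian's cumulative log loss against the truth (Haussler and Opper, 1997). It increases to $-\ln\mu_0(\{\theta\})$.

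In the next two statements and their proofs, $c$ and $C$ are positive constants that depend only on $\alpha$ and $M$ and may change from one occurrence to the next. I write $X\preceq Y$ if $\mathbb P(X>Y+x)\le Ce^{-cx}$ for all $x\ge0$.

**Lemma 2.** *Under **A3–A4**, for every prior and all positive integers $T,j,k$,*
$$\sup_{t\ge3jkT}\ln L_t\ \preceq\ -cR_T+\frac Cj R_{jT}+\frac Ck R_{3jkT}.$$

The proof constructs a bet against NB. She believes that early states were drawn from a mixture of the true model and her own forecast. Later states reveal the true model, and so expose this belief as false.

**Theorem 2.** *Assume **A3–A4**.*

*(i) For all $x\ge0$, $\ \mathbb P\big(L_\infty>e^x\mu_0(\{\theta\})^{c}\big)\le Ce^{-cx}$.*

*(ii) Fix $K<\infty$ and $\gamma\in(0,1)$. Then, $\mathbb P$-a.s. on the set of $\theta$ with $R_{kt}\le Kk^\gamma R_t$ for all positive integers $k,t$,*
$$c'R_t-O(\ln\ln t)\le-\ln L_t\le CR_t+O(\ln\ln t),$$
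*where $c'>0$ depends only on $\alpha,M,K,\gamma$.*

Part (i) matters even for finite sets. With $n$ equally likely models, $L_\infty$ typically lies between two negative powers of $n$, however the models are placed.

To apply part (ii), let $\phi(\varepsilon)$ be the prior mass of the $\varepsilon$-ball around $\pi_\theta$. Then $\phi(\varepsilon)e^{-t\varepsilon^2}\le e^{-R_t}\le\phi(\varepsilon)+e^{-t\varepsilon^2}$, which gives the following rates.

- If $-\ln\phi(\varepsilon)\asymp\ln(1/\varepsilon)$, as for finite-dimensional priors, then $-\ln L_t\asymp\ln t$.
- If $-\ln\phi(\varepsilon)\asymp\varepsilon^{-\zeta}$, as is typical of nonparametric priors, then $-\ln L_t\asymp t^{\zeta/(2+\zeta)}$.

I now allow for misspecification and assume **A3–A5**. States are i.i.d. with a distribution $P$ that has a positive density. Suppose that $F(\theta):=E_P\ln\pi_\theta$ has a unique maximizer $\theta^*$, which is interior, and set
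$$J:=-\nabla^2F(\theta^*),\qquad V:=E_P\big[\nabla\ln\pi_{\theta^*}\nabla\ln\pi_{\theta^*}^\top\big],\qquad \lambda(\theta):=E_P\ln\Big(\beta+\alpha\frac{\pi_\theta}{\pi_{\theta^*}}\Big).$$
The *invasion rate* $\lambda(\theta)$ is the growth rate of the weight on $\theta$ while NB forecasts with $\pi_{\theta^*}$. Differentiation shows that $\lambda$ and its gradient vanish at $\theta^*$, and that $\nabla^2\lambda(\theta^*)=-\alpha(J-\beta V)$.

**Definition 3.** *The problem is **unstable** if $\max\lambda>0$. It is **stable** if $\lambda(\theta)<0$ for $\theta\ne\theta^*$ and $J-\beta V$ is positive definite. In the stable case, with $v_1,\dots,v_d$ the eigenvalues of $J^{-1}V$, let*
$$\kappa:=\frac{\beta}{2}\sum_{i=1}^d\left(\frac{v_i^2}{1-\beta^2v_i^2}-\frac1\alpha\right).$$

**Theorem 3.** *Assume **A3–A5**.*

*(i) If the problem is unstable, then $\liminf t^{-1}\ln L_t>0$, $P$-a.s.*

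*(ii) If it is stable, then $P$-a.s. either $\liminf t^{-1}\ln L_t>0$ or*
$$\frac{\ln L_t}{\ln t}\to\kappa. \tag{4}$$
*Event (4) has positive probability. It has probability one if $E_P[\pi_\theta/\pi_{\theta^*}]\le1$ for all $\theta$.*

*(iii) Let $\theta_0$ be interior. For every $P$ close enough to $\pi_{\theta_0}$ in total variation, the problem is stable and (4) has probability one.*

When $P=\pi_{\theta_0}$ we have $V=J$, and so
$$\kappa=-\frac{d\,(1-\alpha)^2}{2\alpha(2-\alpha)}<0. \tag{5}$$
On the logarithmic scale, an under-reacting agent with $d$ parameters then fares like a Bayesian with $d/(\alpha(2-\alpha))$ parameters.

## 4 Agents' survival

These results translate directly into market outcomes.

**Theorem 4.** *Under **A1–A3**, $\mathbb P$-a.s., agent B survives, and agent NB survives if and only if $\mu_0(\{\theta\})>0$.*

*Proof.* Apply (1), the finiteness of $L_\infty$, and Theorem 1. □

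**Theorem 5.** *Assume **A1–A5**. Agent B vanishes $P$-a.s. if the problem is unstable, or stable with $\kappa>0$. Agent NB vanishes with positive probability if it is stable with $\kappa<0$. She vanishes $P$-a.s. for all $P$ in a neighbourhood of each interior model.*

*Proof.* Apply (1) and Theorem 3. For the last claim, $\kappa$ is continuous in $P$ and is negative at the model by (5). □

### Discussion

Identity (2) explains the role of the prior. Its first term is a gain from hedging across models, and its second is the cost of concentrating beliefs. With finitely many models the cost is bounded, so only the gain can decide survival. With a diffuse prior the cost diverges, and the two terms compete.

Theorem 5 leaves out problems that are neither stable nor unstable, and those with $\kappa=0$. Only finitely many of these lie on the segment from $\pi_{\theta^*}$ to any given $P$. Indeed, $\lambda$ is affine along the segment, so every point before one with $\lambda\le0$ is stable. On the stable part, $\kappa$ is a rational function of position that is non-zero at $\pi_{\theta^*}$. Outside the cases named in Theorem 3, I do not determine whether event (4) has probability one.

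### 4.1 Example

Each period two firms succeed or fail, and the state is the number of successes. Both agents regard the firms as independent, with a common success probability $\theta$ that is uniform on $[0.1,0.9]$. In truth each firm succeeds with probability $1/2$, and the outcomes have correlation $\rho$. Then $\theta^*=1/2$ and $v=V/J=1+\rho$. For $0<\rho\le0.64$ the truth is a mixture of the two models $(1\pm\sqrt\rho)/2$.

With $y=\alpha(2\theta-1)^2$,
$$\lambda=\frac v4\ln\big((1-y)^2+4\beta y\big)+\frac{2-v}{2}\ln(1-y).$$
The derivative in $y$ has the sign of $\beta v(1+y)-(1-y)^2-4\beta y$. Also,
$$(1-y)^2+4\beta y\ge(1+y)\min\{1,4\beta/3\}.$$
So for $v<4/3$ the problem is stable when $\beta v<1$, and unstable when $\beta v>1$. In the stable case,
$$\kappa>0\iff v^2\big(1-\alpha(1-\alpha)\big)>1.$$
For $\rho=0.1$ the outcomes are as follows, with the decimal endpoints rounded.

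| Weight $\alpha$ | Outcome |
|---|---|
| $(0,\,1/11)$ | B vanishes a.s., and $L_t$ grows exponentially |
| $(1/11,\,0.224)$ | B vanishes a.s. |
| $(0.224,\,0.776)$ | NB vanishes with positive probability |
| $(0.776,\,1)$ | B vanishes a.s. |

Strong and mild under-reaction both defeat the Bayesian, while moderate under-reaction can be fatal. For all sufficiently small $\rho>0$, the agent with $\alpha=1/2$ vanishes almost surely.

## 5 Conclusion

The dominance of under-reaction over Bayes' rule depends on there being only a finite amount to learn. With a diffuse prior, markets select Bayes' rule in well-specified problems, and also in slightly misspecified smooth ones. Under-reaction is selected when the misspecification is large enough, and of the right kind, to pay for its cost.

## 6 Appendix

I use the strong law for square-integrable martingales: almost surely, $N_t=o(\langle N\rangle_t)+O(1)$, where $\langle N\rangle_t$ is the sum of the conditional variances.

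### Proof of Theorem 1

I use the following theorem of Kabanov et al. (1977). Let two laws $q,q'$ on paths have positive one-step densities $q_t,q'_t$. Then, $q$-a.s., $q'(\sigma^t)/q(\sigma^t)\to0$ if and only if $\sum_t\|\sqrt{q_t}-\sqrt{q'_t}\|^2=\infty$.

Fix a countable algebra that generates the Borel sets of $S$. Let $\Sigma_\theta$ be the set of paths on which each $W$ in the algebra has limiting frequency $\pi_\theta(W)$. These sets are disjoint, and $\pi_\theta(\Sigma_\theta)=1$.

Under $p^{NB}$, the forecast $p_t(W)$ is a bounded martingale, because $r_t(\theta)$ has conditional mean one. By the strong law, its limit $p_\infty(W)$ is also the limiting frequency of $W$. By Lemma 1 the same holds $p_\theta$-a.s. for almost every $\theta$. But under $p_\theta$ the strong law gives the limiting frequency $\beta p_\infty(W)+\alpha\pi_\theta(W)$. Hence $p_\infty(W)=\pi_\theta(W)$, and
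$$p_\theta(\Sigma_\theta)=1\quad\text{for $\mu_0$-almost every }\theta. \tag{6}$$

Suppose $\theta$ is not an atom. By (6), $p^{NB}(\Sigma_\theta)=0$, so $p^{NB}(\sigma^t)/\pi_\theta(\sigma^t)\to0$, $\pi_\theta$-a.s. Therefore $\sum_t\|\sqrt{p_t}-\sqrt{\pi_\theta}\|^2=\infty$. Since
$$\big|\sqrt{\beta p_t+\alpha\pi_\theta}-\sqrt{\pi_\theta}\big|\ge\tfrac\beta2\big|\sqrt{p_t}-\sqrt{\pi_\theta}\big|,$$
the cited theorem gives $p_\theta(\sigma^t)/\pi_\theta(\sigma^t)\to0$, $\pi_\theta$-a.s.

Let $\Omega$ be the union, over non-atoms $\theta$, of the sets $\Sigma_\theta\cap\{p_\theta(\sigma^t)/\pi_\theta(\sigma^t)\to0\}$. It is Borel, being an injective projection of a Borel set. Under $p_\theta$ the inverse ratio is a positive martingale, so it is a.s. bounded. With (6), this gives $p^{NB}(\Omega)=\int p_\theta(\Omega)\,d\mu_0=0$. Hence $L_\infty=0$, $p^B$-a.s. on $\Omega$. As $\pi_\theta(\Omega)=1$ for every non-atom, the second claim follows.

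Suppose $\theta$ is an atom. By (3), $p^{NB}(\sigma^t)\ge\mu_0(\{\theta\})^{1/\alpha}\pi_\theta(\sigma^t)$. The Bayesian posterior of $\theta$ is $\mu_0(\{\theta\})\pi_\theta(\sigma^t)/p^B(\sigma^t)=p^B(\Sigma_\theta\mid\sigma^t)$. It tends to one $\pi_\theta$-a.s., by Lévy's zero–one law. The first claim follows. □

### Proof of Lemma 2

The relation $\preceq$ is transitive, and it is preserved by addition and by multiplication by a number in $(0,C]$. By Markov's inequality, $X\preceq Y$ holds if $Ee^{c(X-Y)}\le1$. For densities $f,g$ with values in $[1/M,M]$,
$$\int\sqrt{fg}\,d\nu\le e^{-\|f-g\|^2/(8M)},\qquad \int\frac{f^2}{g}\,d\nu\le1+M\|f-g\|^2. \tag{7}$$
The second bound requires only $g\ge1/M$.

Write $E_\theta$ for expectation under $\pi_\theta$, and put
$$e_t:=\pi_\theta-p_t,\qquad D_t:=\sum_{\tau\le t}\|e_\tau\|^2,\qquad \Phi_a:=\int\Big(\frac{\pi_{\theta'}(\sigma^t)}{\pi_\theta(\sigma^t)}\Big)^a\mu_0(d\theta').$$
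The following estimates adapt arguments of Haussler and Opper (1997) and Zhang (2006).

**Lemma 3.** *For $a\in(0,1]$, $E_\theta[1/\Phi_a]\le e^{MR_t}$. The process $e^{-G_t(\theta)-MD_t}$ is a $\pi_\theta$-supermartingale. Moreover, $cR_t\preceq D_t\preceq CR_t$.*

*Proof.* Let $\bar\mu(d\theta')=e^{R_t-t\|\pi_{\theta'}-\pi_\theta\|^2}\mu_0(d\theta')$ and $h=\int\|\pi_{\theta'}-\pi_\theta\|^2d\bar\mu$. The relative entropy of $\bar\mu$ to $\mu_0$ is $R_t-th\ge0$. Two applications of Jensen's inequality give
$$\frac1{\Phi_a}\le e^{R_t-th}\prod_{\tau\le t}\Big(\int\frac{\pi_\theta(\sigma_\tau)}{\pi_{\theta'}(\sigma_\tau)}\,d\bar\mu\Big)^a.$$
By (7), each factor of the product has mean at most $e^{Mh}$. This proves the first claim.

Write $G_t=G_t(\theta)$. By (7), both $e^{G_t/2+cD_t}$ and $e^{-G_t-MD_t}$ are supermartingales. So $cD_t\preceq-G_t\preceq CD_t$, and it suffices to show $cR_t\preceq-G_t\preceq CR_t$.

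The upper bound follows from the first claim, since $e^{-\alpha G_t}\le1/\Phi_\alpha$ by (3). For the lower bound, Fubini's theorem gives
$$E_{\mathbb P}\frac{e^{G_t}}{\Phi_{1/2}}=\int p^{NB}(\sigma^t)\,\frac{\int\pi_\theta(\sigma^t)^{1/2}\mu_0(d\theta)}{\int\pi_{\theta'}(\sigma^t)^{1/2}\mu_0(d\theta')}\,d\nu^{\otimes t}=1.$$
Also $E_\theta\Phi_{1/2}\le e^{-R_t/(8M)}$, by (7) and Jensen's inequality. Hence $G_t\preceq\ln\Phi_{1/2}\preceq-cR_t$. □

Now put $n=jT$, $N=3jkT$ and $\eta=1/(2M)$.

*Step 1: a randomized bet.* Fix $k$ disjoint blocks of $n+T$ dates in $\{T+1,\dots,N\}$, and pick one uniformly at random. At each date $t$ of that block, draw an auxiliary observation. With probability $\eta$ it equals $\sigma_t$. Otherwise it is drawn from the density
$$\frac{1-\eta\alpha-\eta\beta p_t}{1-\eta}.$$
Label these observations $Y_1,\dots,Y_n,Y'_1,\dots,Y'_T$.

Let $g_\theta:=1-\eta\alpha+\eta\alpha\pi_\theta$, which takes values in $[1/M,M]$. Given the past, the observation at date $t$ has density
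$$g_\theta\ \text{ under }p_\theta,\qquad g_\theta+\eta\beta e_t\ \text{ under }\pi_\theta. \tag{8}$$
Draw $\hat\theta$ from the distribution proportional to $\prod_{i\le n}g_{\theta'}(Y_i)^{1/2}\mu_0(d\theta')$. For $t\le T$ define
$$f_t:=\pi_{\hat\theta}-p_t,\qquad \xi_t:=f_t(\sigma_t)-\beta\langle p_t,f_t\rangle-\eta^{-1}f_t(Y'_t).$$
For a constant $\varepsilon$ chosen below, let
$$Z:=\varepsilon\sum_{t\le T}\Big(\xi_t-\frac\beta4\|f_t\|^2\Big).$$
Let $\bar Z(\sigma^N)$ be the average of $Z$ over the auxiliary randomness. It does not depend on $\theta$.

*Step 2: the bet under NB's beliefs.* By (8), under $p_\theta$ the auxiliary observations are i.i.d. with density $g_\theta$ and independent of $\sigma^T$. Condition on $\hat\theta$ and $(\sigma_\tau,Y'_\tau)_{\tau<t}$. Since $\int f_t\,d\nu=0$, the mean of $\xi_t$ is $\alpha\langle\pi_\theta,f_t\rangle-\alpha\langle\pi_\theta,f_t\rangle=0$.

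We have $|\xi_t|\le C$. The variance of $\xi_t$ is at most $C\|f_t\|^2$ whenever $\sigma_t$ and $Y'_t$ have densities bounded by $M$. So there is $\varepsilon=\varepsilon(\alpha,M)>0$ such that, for all such conditional laws,
$$E\,e^{\pm\varepsilon(\xi_t-E\xi_t)}\le e^{C\varepsilon^2\|f_t\|^2}\le e^{\varepsilon\beta\|f_t\|^2/4}. \tag{9}$$
Thus $E_{p_\theta}e^Z\le1$ for every $\theta$. By Lemma 1 and Jensen's inequality, $E_{\mathbb P}[L_Ne^{\bar Z}]=E_{p^{NB}}e^{\bar Z}\le1$. Together with the maximal inequality for the martingale $L_t$, this gives
$$\sup_{t\ge N}\ln L_t\preceq\ln L_N\preceq-\bar Z. \tag{10}$$

*Step 3: the bet under an idealized truth.* Under $E^\circ$, let $\sigma^T$ be i.i.d. with density $\pi_\theta$, and let the auxiliary observations be i.i.d. with density $g_\theta$ and independent of $\sigma^T$. Put $\Delta:=\|\pi_{\hat\theta}-\pi_\theta\|^2$.

Now $\xi_t$ has conditional mean $\beta\langle e_t,f_t\rangle=\frac\beta2(\|e_t\|^2+\|f_t\|^2-\Delta)$. By (9),
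$$W_1:=-Z+\frac{\varepsilon\beta}2(D_T-T\Delta)\quad\text{satisfies}\quad E^\circ e^{W_1}\le1.$$

Let $\Phi:=\int\prod_{i\le n}(g_{\theta'}/g_\theta)(Y_i)^{1/2}\mu_0(d\theta')$, and note that $\|g_{\theta'}-g_\theta\|=\eta\alpha\|\pi_{\theta'}-\pi_\theta\|$. The definition of $\hat\theta$ and (7) give $E^\circ[\Phi e^{cn\Delta}]\le1$. Lemma 3, applied to the family $g_\theta$, gives $E^\circ[1/\Phi]\le e^{MR_n}$. By the Cauchy–Schwarz inequality, for some $c_1=c_1(\alpha,M)>0$,
$$W_2:=c_1n\Delta-CR_n\quad\text{satisfies}\quad E^\circ e^{W_2}\le1.$$

*Step 4: the bet under the truth.* Let $\mathcal W$ be the set of bounded variables $W$ with $E_\theta e^W\le1$. It is convex, contains zero, and is closed under conditional expectation.

Let $\Lambda$ be the product, over the chosen block, of $(g_\theta+\eta\beta e_t)/g_\theta$ evaluated at the auxiliary observations. By (8), reweighting by $1/\Lambda$ produces the law of Step 3. So $W_1-\ln\Lambda$ and $W_2-\ln\Lambda$ belong to $\mathcal W$. Let $D'$ be the sum of $\|e_t\|^2$ over the chosen block. By (7), $\ln\Lambda-MD'$ also belongs to $\mathcal W$.

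Add these three variables with weights $1$, $w$ and $1+w$, where $w=\varepsilon\beta/(2c_1j)\le C$. Both $\Delta$ and $\ln\Lambda$ cancel, so
$$c\Big(-Z+\frac{\varepsilon\beta}2D_T-\frac CjR_n-CD'\Big)\in\mathcal W.$$
Take the conditional expectation given $\sigma^N$. The conditional mean of $D'$ is at most $D_N/k$, so
$$-\bar Z\preceq-cD_T+\frac CjR_n+\frac CkD_N.$$
Lemma 3 and (10) complete the proof. □

### Proof of Theorem 2

(i) Since $L^2(\nu)$ is separable, for almost every $\theta$ all balls around $\pi_\theta$ have positive prior mass. For these $\theta$, $R_t/t\to0$. In Lemma 2, bound the left side below by $\ln L_\infty$. Let $k\to\infty$, then $j\to\infty$, then $T\to\infty$, using Fatou's lemma each time.

(ii) Apply Lemma 2 with $T=2^i$, together with the Borel–Cantelli lemma. Almost surely, for every pair $(j,k)$, its inequality holds for all large $i$ with an error $O(\ln i)$.

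Choose $j$ with $CKj^{\gamma-1}\le c/4$, and then $k$ with $CK(3j)^\gamma k^{\gamma-1}\le c/4$. For $3jkT\le t<6jkT$ we get $\ln L_t\le-\frac c2R_T+O(\ln\ln t)$. Jensen's inequality gives $R_t\le6jkR_T$. This proves the lower bound.

Positive supermartingales are a.s. bounded, so Lemma 3 gives
$$-\ln L_t=\ln\frac{p^B(\sigma^t)}{\pi_\theta(\sigma^t)}-G_t(\theta)\le MD_t+O(1).$$
Lemma 3 and Borel–Cantelli also give $D_{2^i}\le CR_{2^i}+O(\ln i)$. The upper bound follows because $D_t$ and $R_t$ are increasing and $R_{2t}\le2R_t$. □

### Proof of Theorem 3

Constants may now depend on the family of models and on the prior. For a probability $Q$ on $S$ and $\theta_0\in\Theta$, put
$$\lambda_{Q,\theta_0}(\theta):=E_Q\ln(\beta+\alpha\pi_\theta/\pi_{\theta_0}).$$
Let $\hat P_t$ be the empirical distribution of $\sigma^t$. Third derivatives are bounded, so the law of large numbers holds in $C^2(\Theta)$ for these functions and for the average log-likelihood. In particular,
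$$\ln\big(p^B(\sigma^t)/\pi_{\theta^*}(\sigma^t)\big)\le o(t)\quad P\text{-a.s.} \tag{11}$$

**Lemma 4.** *On every path, for $t\ge2$ and $\theta_0\in\Theta$, we have $\max\ell_t\le C\ln t$ and*
$$\big\|\ell_t/t-\lambda_{\hat P_t,\theta_0}\big\|_{C^2}^2\le\frac Ct\big(G_t(\theta_0)+C\ln t\big).$$

*Proof.* The function $\ell_t$ is $Ct$-Lipschitz, and $\int e^{\ell_t}d\mu_0=1$. Balls of radius $1/t$ centred in $\Theta$ have prior mass at least $ct^{-d}$. This gives the first bound.

Next, $r_\tau(\theta)=r_\tau(\theta_0)\pi_\theta(\sigma_\tau)/\pi_{\theta_0}(\sigma_\tau)$. So the $C^2$ distance in the statement is at most $Ct^{-1}\sum_{\tau\le t}|r_\tau(\theta_0)-1|$. On $[M^{-2},M^2]$ we have $(r-1)^2\le C\psi(r)$. Apply the Cauchy–Schwarz inequality, (2) and the first bound. □

Call a function *peaked* if it has a unique maximizer, which is interior and has a negative definite Hessian. Let $m_t$ be the maximizer of $\ell_t$ when $\ell_t$ is peaked, and let $m_t=\theta^*$ otherwise.

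**Lemma 5.** *Let $\mathcal K\subset C^2(\Theta)$ be a compact set of peaked functions. There is $\delta>0$ such that, whenever $\ell_t/t$ is within $\delta$ of $\mathcal K$, the function $\ell_t$ is peaked and, with constants depending on $\mathcal K$,*
$$ct|\theta-m_t|^2\le\ell_t(m_t)-\ell_t(\theta)\le Ct|\theta-m_t|^2,$$
$$\big|\ell_t(m_t)-\tfrac d2\ln t\big|\le C,\qquad \sup_s|p_{t+1}(s)-\pi_{m_t}(s)|\le C/t.$$

*Proof.* A peaked function is strongly concave on a ball around its maximizer, and lies below its maximum by a fixed margin outside the ball of half the radius. Both properties survive small $C^2$ perturbations. A finite cover of $\mathcal K$ gives peakedness, the quadratic bounds, and a ball of fixed radius around $m_t$ inside $\Theta$.

Integrating the quadratic bounds gives the estimate of $\ell_t(m_t)$, and also $\int|\theta-m_t|^2d\mu_t\le C/t$.

The third derivatives of $\ell_t$ are $O(t)$. So, inside the ball, the Lebesgue densities of $\mu_t$ at $m_t+z$ and $m_t-z$ differ by at most $Ct^{d/2}(|z|+t|z|^3)e^{-ct|z|^2}$. The mass outside the ball is exponentially small. Hence $|\int(\theta-m_t)\,d\mu_t|\le C/t$. A Taylor expansion of $\pi_\theta(s)$ at $m_t$ gives the last claim. □

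From here on, $G_t:=G_t(\theta^*)$. Let $A_t$ be the sum of the conditional means of its increments. The increments are bounded, so $G_t-A_t=o(t)$ a.s.

*Step 1: the unstable case.* Evaluate Lemma 4, with $\theta_0=\theta^*$, at a maximizer of $\lambda$. This gives $\liminf G_t/t\ge c(\max\lambda)^2>0$. With (11), part (i) follows.

*Step 2: the two alternatives.* Suppose the problem is stable. The function $\lambda_{\pi_{\theta^*},\theta^*}$ is peaked at $\theta^*$: it is negative elsewhere by Jensen's inequality, and its Hessian is $-\alpha^2$ times the Fisher information. So the segment $\mathcal K$ joining it to $\lambda$ consists of peaked functions. Take $\delta$ from Lemma 5.

Fix a small $\varepsilon>0$. Suppose that, for some large $T$, we have $A_T\le\varepsilon T$ and
$$|G_t-A_t|\le\varepsilon t,\qquad \operatorname{dist}(\lambda_{\hat P_t,\theta^*},\mathcal K)\le\delta/2\qquad\text{for all }t\ge T. \tag{12}$$
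If $A_t\le\varepsilon t$ at a date $t\ge T$, then Lemma 4 places $\ell_t/t$ within $\delta$ of $\mathcal K$. Lemma 5 then gives
$$A_{t+1}-A_t=E_P\ln\frac{p_{t+1}}{\pi_{\theta^*}}\le F(m_t)-F(\theta^*)+\frac Ct\le\frac Ct. \tag{13}$$
In particular $A_{t+1}\le\varepsilon(t+1)$. By induction, (13) holds for all $t\ge T$. Up to a null set, the event
$$\mathcal E:=\{\limsup G_t/t\le0\}$$
therefore occurs.

Almost surely, (12) holds for all large $T$. So outside $\mathcal E$ we have $A_T>\varepsilon T$ for all large $T$. By (11), this implies $\liminf t^{-1}\ln L_t>0$.

*Step 3: the probability of $\mathcal E$.* Draw the first $T$ states from $\pi_{\theta^*}$ and the later ones from $P$, and compute $A_t$ under this law. Then $A_T\le0$ by Jensen's inequality. The probability of (12) tends to one as $T\to\infty$, by Azuma's inequality and the law of large numbers on each of the two stretches. The induction of Step 2 still applies, so $\mathcal E$ has positive probability under this law. The law is equivalent to the true one, and hence $P(\mathcal E)>0$.

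If $E_P[\pi_\theta/\pi_{\theta^*}]\le1$ for all $\theta$, then $A_t\le0$ under the true law, by Jensen's inequality. So $P(\mathcal E)=1$.

Now let $P$ be within a small distance $\varepsilon'$ of $\pi_{\theta_0}$. Then $F$ is $C^2$-close to a function peaked at $\theta_0$, so $\theta^*$ is unique, interior and close to $\theta_0$. It follows that $\lambda$ is $C^2$-close to $\lambda_0:=\lambda_{\pi_{\theta_0},\theta_0}$. Thus $\lambda$ is peaked, and is strictly concave on a ball containing both its maximizer and its critical point $\theta^*$. These two points coincide, so the problem is stable.

Furthermore, $E_P\ln(p_t/\pi_{\theta_0})\le E_P[p_t/\pi_{\theta_0}]-1\le C\varepsilon'$. So $\limsup G_t(\theta_0)/t\le C\varepsilon'$ a.s. By Lemma 4, $\ell_t/t$ is eventually within $C\sqrt{\varepsilon'}$ of $\lambda_0$, where $C$ does not depend on $P$. Lemma 5 with $\mathcal K=\{\lambda_0\}$ then gives (13) for all large $t$. Hence $P(\mathcal E)=1$.

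It remains to prove (4) almost surely on $\mathcal E$.

*Step 4: the motion of the mode.* On $\mathcal E$, Lemma 4 gives $\ell_t/t\to\lambda$ in $C^2$, so $m_t\to\theta^*$. Choose affine coordinates with $\theta^*=0$, $J=I$ and $V=\operatorname{diag}(v_i)$. Non-singularity of the Fisher information and stability give $0<v_i<1/\beta$. Put $a_i:=1/(1-\beta v_i)>1$.

The following estimates hold for large $t$, uniformly in the value of $\sigma_{t+1}$. By Lemma 5, $r_{t+1}(m_t)=1+O(1/t)$, and so
$$\nabla\ell_{t+1}(m_t)=\alpha\nabla\ln\pi_{m_t}(\sigma_{t+1})+O(1/t).$$
The Hessian of $\ell_{t+1}$ is at most $-ctI$ on a fixed ball containing $m_t$ and $m_{t+1}$. Hence $m_{t+1}-m_t=O(1/t)$. Expanding the equation $\nabla\ell_{t+1}(m_{t+1})=0$ around $m_t$ gives
$$m_{t+1}=m_t+\frac1t\Gamma_t\nabla\ln\pi_{m_t}(\sigma_{t+1})+O(t^{-2}), \tag{14}$$
where $\Gamma_t:=-\alpha t\,[\nabla^2\ell_t(m_t)]^{-1}\to\operatorname{diag}(a_i)$. The score in (14) has conditional mean $-m_t+o(|m_t|)$ and conditional second moment $V+o(1)$.

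*Step 5: cumulative errors.* I need a quadratic strong law of the kind studied by Pelletier (1998), and prove it directly. Define
$$U_t:=t\sum_i\frac{v_im_{t,i}^2}{2a_i-1},\qquad H_t:=\sum_{\tau<t}m_\tau^\top Vm_\tau,\qquad b:=\sum_i\frac{a_i^2v_i^2}{2a_i-1}=\sum_i\frac{v_i^2}{1-\beta^2v_i^2}.$$
By (14),
$$E[U_{t+1}-U_t\mid\sigma^t]=-(1+o(1))\,m_t^\top Vm_t+\frac{b+o(1)}t,$$
and $|U_{t+1}-U_t|=O(|m_t|+1/t)$. The conditional variances of the increments of $U_t$ therefore sum to $O(1+H_t)$. The strong law gives $U_t+(1+o(1))H_t=(b+o(1))\ln t$. Thus $H_t=O(\ln t)$ and
$$U_t+H_t=b\ln t+o(\ln t). \tag{15}$$

Fix $K>1$. Since $H_t$ is increasing, (15) gives $U_\tau\ge U_t-o(\ln t)$ uniformly for $t/K\le\tau<t$. Also $m_\tau^\top Vm_\tau\ge U_\tau/\tau$. Summing over these $\tau$ gives $H_t\ge U_t\ln K-o(\ln t)$. As $K$ is arbitrary,
$$U_t=o(\ln t),\qquad H_t=b\ln t+o(\ln t).$$

*Step 6: the exponent.* We have $\psi(r)=\frac{\alpha\beta}2(r-1)^2+O(|r-1|^3)$. By Lemma 5,
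$$r_{t+1}(\theta^*)=1-m_t^\top\nabla\ln\pi_{\theta^*}(\sigma_{t+1})+O(|m_t|^2+1/t).$$
So $\psi(r_{t+1}(\theta^*))$ has conditional mean $\frac{\alpha\beta}2(1+o(1))\,m_t^\top Vm_t+o(1/t)$. It is bounded and non-negative, so its conditional variance is at most a constant times this mean. The strong law and Step 5 give
$$\sum_{\tau\le t}\psi(r_\tau(\theta^*))=\frac{\alpha\beta b}2\ln t+o(\ln t).$$
Lemma 5 gives $\ell_t(\theta^*)=\frac d2\ln t+O(1+U_t)$. By (2),
$$\frac{G_t}{\ln t}\to\frac{\beta b}2-\frac d{2\alpha}.$$

Finally, the average log-likelihood converges in $C^2$ to the peaked function $F$. Integrating quadratic bounds as in Lemma 5 gives $\ln p^B(\sigma^t)=\max_\theta\ln\pi_\theta(\sigma^t)-\frac d2\ln t+O(1)$. The maximum exceeds $\ln\pi_{\theta^*}(\sigma^t)$ by $O(t^{-1}|\nabla\ln\pi_{\theta^*}(\sigma^t)|^2)$, which is $O(\ln\ln t)$ by the law of the iterated logarithm. Therefore
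$$\frac{\ln L_t}{\ln t}\to\frac{\beta b}2-\frac d{2\alpha}+\frac d2=\kappa.\qquad\square$$

## References

Bervoets, S., Faure, M., and Renou, L. (2025). Non-Bayesian learning in misspecified models. arXiv:2503.18024.

Beygelzimer, A., Langford, J., and Pennock, D. (2012). Learning performance of prediction markets with Kelly bettors. In *Autonomous Agents and Multiagent Systems*.

Blume, L. and Easley, D. (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. *Econometrica*, 74:929–966.

Bottazzi, G., Giachini, D., and Ottaviani, M. (2023). Market selection and learning under model misspecification. *Journal of Economic Dynamics and Control*, 156:104739.

Chesson, P. and Warner, R. (1981). Environmental variability promotes coexistence in lottery competitive systems. *American Naturalist*, 117:923–943.

Clarke, B. and Barron, A. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36:453–471.

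Easley, D., Kolumbus, Y., and Tardos, É. (2025). Markets with heterogeneous agents: Dynamics and survival of Bayesian vs. no-regret learners. arXiv:2502.08597.

Epstein, L. (2006). An axiomatic model of non-Bayesian updating. *Review of Economic Studies*, 73:413–436.

Epstein, L., Noor, J., and Sandroni, A. (2008). Non-Bayesian updating: A theoretical framework. *Theoretical Economics*, 3:193–229.

Epstein, L., Noor, J., and Sandroni, A. (2010). Non-Bayesian learning. *B.E. Journal of Theoretical Economics*, 10, Article 3.

Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *Journal of the Royal Statistical Society B*, 82:1087–1114.

Grünwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. In *Conference on Learning Theory*.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25:2451–2492.

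Kabanov, Yu., Liptser, R., and Shiryaev, A. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33:203–221.

Massari, F. (2020). On the survival of agents that under-react to information. Working paper, Bocconi University.

Massari, F. (2026). Under-reaction: Irrational behavior or robust response to model misspecification? *Economic Theory*, 81:1229–1253.

Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*. arXiv:1901.02230.

Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78:217–244.

Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? *Econometrica*, 68:1303–1341.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50:1–25.

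Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210.
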